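\documentclass[10pt,a4paper]{scrartcl}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb R}
\newcommand{\cS}{\mathcal S}
\newcommand{\cB}{\mathcal B}
\newcommand{\cE}{\mathcal E}
\newcommand{\cY}{\mathcal Y}
\newcommand{\eps}{\epsilon}
\DeclareMathOperator{\capa}{cap}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\diag}{diag}

\title{Optimal core sets for the meshless discretization of LQ-type stochastic control problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The committor functions of core sets form a meshless Galerkin basis for logarithmically transformed stochastic control problems. We ask how accurate this discretization can be if the positions, sizes and shapes of $n$ cores are chosen optimally and the same cores serve several running costs. We consider smooth reversible diffusions at fixed temperature on a bounded domain in dimension $d\ge3$. If the optimal control forces span $\R^d$ at some point where a cost is positive, then the smallest $L^2$ error and the smallest squared energy error both have exact order $n^{-1/(d-1)}$, compared with $n^{-2/d}$ for linear finite elements. If moreover the value functions separate points, we determine the leading constant of the squared energy error. It is approached by small, well separated ellipsoids with an explicit density, and it cannot be improved by large, disconnected or clustered cores. The proof rests on a decoupling inequality for systems of interacting conductors.
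\end{abstract}

\tableofcontents

\section{Introduction}

How many states does a Markov model of a diffusion need? In a core set model the states are disjoint sets that do not have to cover the state space, and the generator is projected onto their committor functions \cite{Sch}. Banisch and Hartmann \cite{BH} turned this construction into a method for control problems that are linear-quadratic (LQ) in the control. A logarithmic transformation makes the dynamic programming equation linear, and for small enough running cost its projection is dual to a Markov decision problem. The method has no mesh size that could be sent to zero. Its accuracy is decided by the choice of the cores.

The available theory bounds the error from above once the sets are given; see \cite{BH} for control problems and \cite{SNS,DSS} for propagation and eigenvalue errors. For finite chains with single states as cores, Fornace and Lindsey \cite{FL} combine such bounds with a nearly optimal selection rule. In their bound the only concern is that the process should reach a core quickly, whereas the cores of a diffusion must be extended sets. Numerical optimization of such sets with respect to metastability has been studied in \cite{GV,BLS}. We know of no published lower bound that holds for all choices of cores and goes beyond the bounds for arbitrary $n$-dimensional spaces.

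In this article we determine the best accuracy that $n$ cores can achieve. One set of cores has to serve a finite family of running costs. This is the natural use of the method, because the rates between the cores do not depend on the cost. (For a single cost one could align the cores with the level sets of the unknown solution, as in optimal milestoning \cite{VVCE}.) For smooth data, fixed temperature and $d\ge3$ we prove the following.
\begin{itemize}
\item If the optimal forces span $k\ge2$ directions at a point where some cost is positive, then every system of $n$ cores has squared energy error and $L^2$ error at least $c\,n^{-1/(k-1)}$. For $k=d$ this order is attained (Theorems \ref{thm:order} and \ref{thm:main}, Corollary \ref{cor}).
\item If the value functions separate points, then $n^{1/(d-1)}$ times the smallest squared energy error converges to an explicit limit (Theorem \ref{thm:main}).
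\end{itemize}
The limit has the form of Zador's formula in optimal quantization \cite{Z}. The closest result of this kind is due to Buttazzo, Santambrogio and Varchon \cite{BSV}, who minimize the compliance of a membrane over the positions of $n$ Dirichlet balls of prescribed radius. In our problem neither size nor shape is prescribed, and both are selected by the competition between two errors.

\paragraph{A simple example}
The exponent can be guessed as follows. Spread $n$ balls of radius $r$ evenly over the domain. The approximation is constant on every ball, and flattening a smooth function in this way costs an energy of order $nr^d$. Between the balls the approximation ignores the running cost. This produces an error proportional to the mean time needed to hit a ball, which is of order $1/(nr^{d-2})$. The sum is smallest for $r\asymp n^{-1/(d-1)}$, and it is then itself of order $n^{-1/(d-1)}$.

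In the language of electrostatics, a good core is a conductor with large capacity and small polarization. Needles, sheets, clouds of dust or clusters of interacting cores might do better than balls in this respect. The main task is to control all these possibilities at once.

\paragraph{Organization of the article}
Section \ref{sec:el} translates the Galerkin error into electrostatics and contains the decoupling inequality. The main results are in Section \ref{sec:main}, and Section \ref{sec:ex} gives examples. The longer proofs are collected in the appendices.

\subsection{Notation and assumptions}

\paragraph{Dynamics}
Let $d\ge3$ and let $\cS\subset\R^d$ be a bounded connected open set with smooth boundary. The target $A\subset\cS$ is the closure of a nonempty smooth open set, and $\Omega=\cS\setminus A$. The controlled process solves
\[
dX_t=(u_t-\nabla V(X_t))\,dt+\sqrt{2\eps}\,dB_t
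\]
with reflection at $\partial\cS$, where $V\in C^\infty(\bar\cS)$ and $\eps>0$ is fixed. We put $L=\eps\Delta-\nabla V\cdot\nabla$ and write $\mu\propto e^{-V/\eps}$ both for the invariant probability measure and for its density. The norm of $L^2(\mu)$ is $\|\cdot\|_\mu$, and
\[
\cE(v,w)=\eps\int_\cS\nabla v\cdot\nabla w\,d\mu,\qquad \cE(v)=\cE(v,v).
\]
For vector-valued functions $\nabla$ is the Jacobian, and we sum over the components. Constants $c,C>0$ may depend on the data, but never on $n$ or on the cores.

\paragraph{Cost criteria}
Let $f_1,\dots,f_m\in C^\infty(\bar\cS)$ be nonnegative. The value function $W_\alpha$ is the minimal expectation of $\int_0^{\tau_A}(f_\alpha(X_t)+\frac14|u_t|^2)\,dt$, where $\tau_A$ is the hitting time of $A$. The optimal force is $-2\nabla W_\alpha$. As recalled in \cite{BH}, $\phi_\alpha=e^{-W_\alpha/\eps}$ solves
\[
L\phi_\alpha=\eps^{-1}f_\alpha\phi_\alpha\ \text{ in }\Omega,\qquad \phi_\alpha=1\ \text{ on }A,
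\]
with Neumann conditions on $\partial\cS$. We set
\[
\phi=(\phi_1,\dots,\phi_m),\qquad g=L\phi,\qquad \Sigma=\sum_\alpha\nabla\phi_\alpha\otimes\nabla\phi_\alpha .
\]
These functions are smooth on $\bar\Omega$. The rank of $\Sigma(x)$ is the dimension of the span of the optimal forces at $x$, and $g(x)\ne0$ means that some cost is positive at $x$.

\paragraph{Cores and Galerkin error}
Cores are pairwise disjoint sets $C_1,\dots,C_n$, disjoint from $C_{n+1}=A$, each of which is the closure of a nonempty Lipschitz open subset of $\cS$. They need not be small, convex or connected. The committor $\chi_i$ minimizes $\cE$ among the functions that equal $\delta_{ij}$ on $C_j$ for all $j$. Let
\[
D=\chi_{n+1}+\operatorname{span}\{\chi_1,\dots,\chi_n\},\qquad
\cB_\alpha(v,w)=\cE(v,w)+\eps^{-1}\int f_\alpha vw\,d\mu .
\]
The Galerkin solution $\hat\phi_\alpha\in D$ is defined by $\cB_\alpha(\hat\phi_\alpha,\chi_i)=0$ for $i\le n$. It is the best approximation of $\phi_\alpha$ in $D$ with respect to $\cB_\alpha$. The squared energy error is
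\[
e=\sum_\alpha\cB_\alpha(\phi_\alpha-\hat\phi_\alpha,\phi_\alpha-\hat\phi_\alpha),
\]
and $e_n$ is its infimum over all systems of at most $n$ cores.

\section{Core sets and electrostatics}\label{sec:el}

\subsection{Splitting of the Galerkin error}

Let $H$ be the space of $w\in H^1(\cS;\R^m)$ that vanish on $A$ and on all cores. Let $\cY$ be the set of $Y\in H^1(\cS;\R^m)$ that agree with $\phi$ on $A$ and are constant on each core. The two errors of the introductory example are
\[
P=\min_{Y\in\cY}\cE(\phi-Y),\qquad R=\sup_{0\ne w\in H}\frac{(\int g\cdot w\,d\mu)^2}{\cE(w)} .
\]

\begin{lemma}\label{lem:split}
We have $e\ge P+R$. If $\|w\|_\mu^2\le\tau\,\cE(w)$ for all $w\in H$, then for every $Y\in\cY$
\[
e\le(1+C\tau)\big(\cE(\phi-Y)+R\big)+C\|\phi-Y\|_\mu^2 .
\]
\end{lemma}

\begin{proof}
Let $\Pi$ be the $\cE$-orthogonal projection onto $H$. Since $\cE(\phi,w)=-\int g\cdot w\,d\mu$ on $H$, we have $\cE(\Pi\phi)=R$. The elements of $D^m$ are exactly the functions $\psi=Y-\Pi Y$ with $Y\in\cY$, and
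\[
\phi-\psi=(1-\Pi)(\phi-Y)+\Pi\phi
\]
is an orthogonal sum whose first term lies in $\phi-\cY$. Hence $P+R\le\cE(\phi-\psi)\le\cE(\phi-Y)+R$. For the terms containing $f_\alpha$, use $\phi-\psi=\phi-Y+\Pi Y$ and $\|\Pi Y\|_\mu^2\le2\tau(R+\cE(\phi-Y))$.
\end{proof}

\subsection{Capacity and polarization of one conductor}

Let $\dot H^1=\{u\in L^{2d/(d-2)}(\R^d):\nabla u\in L^2\}$. The capacity and the polarization matrix of a bounded measurable set $K$ are given by
\begin{align*}
\capa(K)&=\min\Big\{\int|\nabla u|^2: u\in\dot H^1,\ u=1\text{ a.e. on }K\Big\},\\
\xi^TQ(K)\xi&=\min\Big\{\int|\nabla z|^2: z\in\dot H^1,\ \xi\cdot x-z\text{ is a.e. constant on }K\Big\}.
\end{align*}
Let $\omega$ be the volume of the unit ball. For $a\in(0,\infty)^d$ put $\Lambda_a(t)=\prod_k(a_k+t)^{1/2}$ and
\begin{equation}\label{ell}
r(a)=\frac1{2d\omega}\int_0^\infty\frac{dt}{\Lambda_a(t)},\qquad
p_k(a)=-2d\,\frac{\partial r}{\partial a_k}=\frac1{2\omega}\int_0^\infty\frac{dt}{(a_k+t)\Lambda_a(t)} .
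\end{equation}
The classical formulae for the ellipsoid $E=\{\sum x_k^2/a_k\le1\}$ read $\capa(E)=1/r(a)$ and $Q(E)=\diag(1/p_k(a))$; cf.~\cite{PS,SS}. For a positive semidefinite matrix $\Sigma$ with eigenvalues $\sigma_k$ we define
\begin{equation}\label{gamma}
\gamma(\Sigma)=\inf_{a\in(0,\infty)^d}\ r(a)^{d/(d-2)}\sum_k\frac{\sigma_k}{p_k(a)} .
\end{equation}
This is the infimum of $\tr(\Sigma Q(E))$ over ellipsoids of unit capacity that are aligned with $\Sigma$.

The function $\gamma$ is monotone and homogeneous in the eigenvalues, hence continuous on positive definite matrices, and $\gamma(\Sigma+\eta\,\mathrm{Id})\downarrow\gamma(\Sigma)$ as $\eta\downarrow0$. Moreover, $\gamma(\Sigma)>0$ if and only if $\Sigma$ is definite. Indeed, Euler's identity
\begin{equation}\label{euler}
\sum_ka_kp_k(a)=d(d-2)\,r(a)
\end{equation}
and $r(a)\ge c(\max_k a_k)^{1-d/2}$ show that $r^{d/(d-2)}/p_k\ge c$ for the longest axis. Conversely, if $\sigma_d=0$, take $a=(1,\dots,1,\lambda)$ with $\lambda\to\infty$. Then $r\le C\lambda^{-1/2}\log\lambda$ and $p_k\ge c\lambda^{-1/2}$ for $k<d$, so $\gamma(\Sigma)=0$.

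We also need \emph{permeable conductors}, by which we mean functions $0\le\kappa\in C_c^\infty(\R^d)$, $\kappa\not\equiv0$. The potential $u\in\dot H^1$ of $\kappa$ solves $-\Delta u=\kappa(1-u)$. It is smooth, satisfies $0<u<1$, and
\[
\capa(\kappa):=\min_{v\in\dot H^1}\int|\nabla v|^2+\kappa(1-v)^2=\int\kappa(1-u).
\]
For a vector or matrix $M$ we write $|M|_\Sigma=|\Sigma^{1/2}M|$.

\begin{lemma}\label{lem:one}
Let $\Sigma$ be positive definite and $\kappa$ a permeable conductor. For all $Z\in\dot H^1(\R^d;\R^d)$ and $y\in\R^d$,
\[
\int|\nabla Z|_\Sigma^2+\kappa\,|x-y-Z|_\Sigma^2\ \ge\ \gamma(\Sigma)\capa(\kappa)^{d/(d-2)} .
\]
\end{lemma}

\begin{proof}
See Appendix \ref{app:one}.
\end{proof}

The comparison of polarization and capacity for a single body goes back to P\'olya, Schiffer and Szeg\H o \cite{PS,SS}. Its planar counterpart is Suita's conjecture, proved by B\l ocki \cite{Bl}. The one-body inequality is only a tool here, and we claim no priority for it. We include a proof because we need the permeable version. The idea of proving convexity along the level sets of a potential is taken from \cite{GS,BL}.

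\subsection{Decoupling of several conductors}

Cores behave like conductors that are insulated from each other, each with its own potential. Neither capacity nor polarization is additive for such a system. Nevertheless, interaction never helps.

\begin{theorem}\label{thm:many}
Let $\Sigma$ be positive definite and let $K_1,\dots,K_N\subset\R^d$ be bounded and measurable. Let $Z\in H^1(\R^d;\R^d)$ have compact support, and suppose that $x-Z$ equals a constant $y_i$ a.e.~on each $K_i$. Then
\[
\capa\Big(\bigcup_iK_i\Big)\le N^{2/d}\left(\frac1{\gamma(\Sigma)}\int|\nabla Z|^2_\Sigma\right)^{(d-2)/d}.
\]
\end{theorem}

\begin{proof}
First consider permeable conductors $\kappa_1,\dots,\kappa_N$, and let $u$ be the potential of $\kappa=\sum\kappa_i$. Let $\nu_i=\kappa_i(1-u)$ be the charge of the $i$th conductor, and let $U_i\in\dot H^1$ solve $-\Delta U_i=\nu_i$. Then $U_i>0$ and $\sum U_i=u$. Each $U_i$ is the potential of an isolated permeable conductor, namely
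\[
\tilde\kappa_i=\frac{\nu_i}{1-U_i},\qquad\text{and}\qquad\sum_i\capa(\tilde\kappa_i)=\sum_i\int\nu_i=\capa(\kappa).
\]
We distribute $Z$ in the same proportions. Put $\zeta=Z/u$, $Z_i=U_i\zeta$ and $\xi_i=x-y_i$. Integration by parts gives $\int|\nabla Z_i|_\Sigma^2=\int U_i^2|\nabla\zeta|_\Sigma^2+U_i|\zeta|_\Sigma^2\nu_i$, and likewise for $Z=u\zeta$. Together with the identity
\[
U|\zeta|^2+\frac{|\xi-U\zeta|^2}{1-U}=|\xi|^2+\frac U{1-U}|\xi-\zeta|^2
\]
this yields
\begin{align*}
\int|\nabla Z_i|_\Sigma^2+\tilde\kappa_i|\xi_i-Z_i|_\Sigma^2
&=\int U_i^2|\nabla\zeta|_\Sigma^2+\Big(|\xi_i|_\Sigma^2+\frac{U_i}{1-U_i}|\xi_i-\zeta|_\Sigma^2\Big)\nu_i,\\
\int|\nabla Z|_\Sigma^2+\sum_i\kappa_i|\xi_i-Z|_\Sigma^2
&=\int u^2|\nabla\zeta|_\Sigma^2+\sum_i\Big(|\xi_i|_\Sigma^2+\frac{u}{1-u}|\xi_i-\zeta|_\Sigma^2\Big)\nu_i .
\end{align*}
Since $\sum U_i^2\le u^2$ and $U_i\le u$, the second line dominates the sum over $i$ of the first. Lemma \ref{lem:one} and Jensen's inequality now give
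\begin{equation}\label{soft}
\int|\nabla Z|_\Sigma^2+\sum_i\kappa_i|\xi_i-Z|_\Sigma^2\ \ge\ \gamma(\Sigma)\,N^{-2/(d-2)}\capa(\kappa)^{d/(d-2)} .
\end{equation}
Discard those $K_i$ that are null sets, and let $\kappa_i$ be a mollification of $M\mathbf 1_{K_i}$. As the mollification is removed, the sum on the left of \eqref{soft} tends to zero. Then let $M\to\infty$. In both limits the potentials stay bounded in $\dot H^1$, so subsequences converge weakly and in $L^2_{\rm loc}$. The final limit equals $1$ a.e.~on $\bigcup K_i$, and the claim follows by lower semicontinuity.
\end{proof}

\section{Discretization error: optimal choice of the cores}\label{sec:main}

\subsection{An order barrier}

\paragraph{Trimming the cores}
Let $Y\in\cY$ attain $P$, let $y_i$ be its value on $C_i$, and put $Z=\phi-Y$. As $Z$ vanishes on $A$, it has an extension in $H^1(\R^d;\R^m)$ with $\int|\nabla Z|^2\le CP$. We use Lipschitz truncation \cite[Sec.~6.6.3]{EG}: for every $\theta>0$ there is a $\theta$-Lipschitz map $Z^\theta$ with $|\{Z\ne Z^\theta\}|\le C\theta^{-2}\int|\nabla Z|^2$. For $t>0$ let $u_0=\min\{1,|Z-Z^\theta|/t\}$. Then
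\begin{equation}\label{trim}
|\{u_0>0\}|\le C_\theta P,\qquad\int|\nabla u_0|^2\le\frac{C_\theta P}{t^2},\qquad
|\phi-Z^\theta-y_i|<t\ \text{ a.e. on }C_i\cap\{u_0<1\}.
\end{equation}
Thus, up to a set of controlled capacity, every core lies close to a level set of one Lipschitz perturbation of $\phi$. This already determines the exponent.

\begin{theorem}\label{thm:order}
Suppose that $\Sigma$ has rank at least $k\ge2$ at a point of $\Omega$ where $g\neq0$. Then $e_n\ge c\,n^{-1/(k-1)}$ for all $n\ge1$.
\end{theorem}

\begin{proof}
Since $e_n$ is nonincreasing, it suffices to consider large $n$. Let $\delta=n^{-1/(k-1)}$. By Lemma \ref{lem:split} we may assume $P\le\delta$. Choose $k$ components $\phi'$ of $\phi$ and $d-k$ coordinates $x''$ such that $(\phi',x'')$ is bi-Lipschitz on a ball $B\Subset\Omega$ on which $g\ne0$. A single prime will always select these $k$ components. For a small fixed $\theta$, the map $((\phi-Z^\theta)',x'')$ is bi-Lipschitz on $B$ with uniform constants. Take $t=\delta$ in \eqref{trim} and set
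\[
u_i=\min\big\{1,\ (2-|(\phi-Z^\theta-y_i)'|/\delta)_+\big\},\qquad u=\max\{u_0,u_1,\dots,u_n\}.
\]
For $i\ge1$ we have $|\nabla u_i|\le C/\delta$ on $B$ and $|B\cap\{u_i>0\}|\le C\delta^k=C\delta/n$. Therefore $|B\cap\{u>0\}|\le C\delta$ and $\int_B|\nabla u|^2\le C/\delta$, while $u=1$ a.e.~on every core. Fix $b\in C_c^\infty(B;\R^m)$ with $\int g\cdot b\,d\mu>0$. The test function $w=b(1-u)\in H$ gives $R\ge c\delta$.
\end{proof}

\subsection{The sharp constant}

Define
\[
I=\int_\Omega|g|\,\gamma(\Sigma)^{\frac{d-2}{2d}}\,\mu^{\frac{d-1}d}\,dx,\qquad
\beta=\frac{d-2}{2d-2},\qquad c_d=\beta^{-\beta}(1-\beta)^{-(1-\beta)} .
\]
Only the open set $O=\{x\in\Omega:\det\Sigma(x)>0\}$ contributes to $I$. In particular, $I>0$ exactly when the hypothesis of Theorem \ref{thm:order} holds with $k=d$.

\begin{theorem}\label{thm:main}
There are systems of at most $n$ ellipsoidal cores for which
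\[
\limsup_{n\to\infty}\,(\eps n)^{1/(d-1)}e\le c_d\,I^{d/(d-1)} .
\]
If $(W_1,\dots,W_m)$ is injective on $O$, then no other cores do better:
\[
\lim_{n\to\infty}(\eps n)^{1/(d-1)}\,e_n=c_d\,I^{d/(d-1)} .
\]
\end{theorem}

\begin{proof}
The lower bound is proved in Appendix \ref{app:lower} and the upper bound in Appendix \ref{app:upper}.
\end{proof}

For $I>0$ the construction places about $n\rho^*(x)$ cores per unit volume, where
\begin{equation}\label{rho}
\rho^*=I^{-1}|g|\,\gamma(\Sigma)^{\frac{d-2}{2d}}\mu^{\frac{d-1}d}.
\end{equation}
Their size scales like $n^{-1/(d-1)}$, which is much less than their spacing $n^{-1/d}$, and their shape nearly attains \eqref{gamma}.

\subsection{The $L^2$ error and the value function}

The error analysis in \cite{BH} is carried out in $L^2(\mu)$. In this norm the answer is as follows.

\begin{corollary}\label{cor}
Under the hypothesis of Theorem \ref{thm:order}, every system of at most $n$ cores satisfies $\|\phi-\hat\phi\|_\mu\ge c\,n^{-1/(k-1)}$. If all $\hat\phi_\alpha$ are positive, the same bound holds for $\|W-\hat W\|_\mu$, where $\hat W_\alpha=-\eps\log\hat\phi_\alpha$. If $k=d$, then the infimum of $\|\phi-\hat\phi\|_\mu$ has exact order $n^{-1/(d-1)}$.
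\end{corollary}

\begin{proof}
Let $v=\hat\phi_\alpha-\phi_\alpha$. We have $\cB_\alpha(\phi_\alpha,v)=0$, and $\cB_\alpha(\hat\phi_\alpha-1,v)=0$ because $1\in D$. Hence $\cB_\alpha(v,v)=\cB_\alpha(1,v)$, that is,
\[
e=\eps^{-1}\sum_\alpha\int f_\alpha(\hat\phi_\alpha-\phi_\alpha)\,d\mu .
\]
This gives the first bound. The second follows from $\hat\phi_\alpha-\phi_\alpha\le\hat\phi_\alpha(W_\alpha-\hat W_\alpha)/\eps$, since $1\in D$ and the Poincar\'e inequality imply $\|\hat\phi\|_\mu\le C$.

For the upper bound let $\delta=n^{-1/(d-1)}$, and use the cores of Appendix \ref{app:upper} with constant density and balls $B(x_i,\delta)$. There $e\le C\delta$ and $\tau\le C\delta$. We apply the Aubin--Nitsche argument. Let $z$ vanish on $A$ and solve $\cB_\alpha(z,w)=\int vw\,d\mu$ for all $w$ vanishing on $A$, so that $\|z\|_{H^2(\Omega)}\le C\|v\|_\mu$. Using a cutoff in each $B(x_i,2\delta)$, change $z$ to a function $Y$ that equals the mean of $z$ over this ball on $C_i$. The Poincar\'e inequality on the balls and the Sobolev--Poincar\'e inequality for $\nabla z$ on the cells, whose volume is of order $1/n$, give
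\[
\cE(z-Y)\le C\sum_i\int_{B(x_i,2\delta)}|\nabla z|^2\le C(n\delta^d+\delta^2)\|z\|_{H^2(\Omega)}^2\le C\delta\|v\|_\mu^2 .
\]
As in Lemma \ref{lem:split}, $\psi=Y-\Pi Y$ lies in the span of $\chi_1,\dots,\chi_n$, and $\cE(z-\psi)\le\cE(z-Y)+\tau\|Lz\|_\mu^2\le C\delta\|v\|_\mu^2$. Thus $\|v\|_\mu^2=\cB_\alpha(z-\psi,v)\le C\delta\|v\|_\mu$.
\end{proof}

\section{Examples}\label{sec:ex}

\subsection{Perturbations of a minimum time problem}

All our hypotheses can be met arbitrarily close to any smooth positive cost $f_0$, for instance a constant. Let $\phi_0$ be the corresponding solution, and let $\vartheta\in C^\infty(\R^d)$ be positive on $\Omega$ and zero elsewhere. Put
\[
\phi_\alpha=\phi_0+t\vartheta x_\alpha\quad(\alpha\le d),\qquad\phi_{d+1}=\phi_0+t\vartheta,\qquad\phi_{d+2}=\phi_0 .
\]
For small $t>0$ these functions belong to the smooth positive costs $f_\alpha=\eps L\phi_\alpha/\phi_\alpha$, extended by $f_0$ on $A$, and $f_\alpha\to f_0$ in $C^\infty$ as $t\to0$. Since $x_\alpha=(\phi_\alpha-\phi_{d+2})/(\phi_{d+1}-\phi_{d+2})$, the map $\phi$ is an injective immersion of $\Omega$. Hence Theorem \ref{thm:main} applies with $I>0$. In particular, no sequence of core systems has $L^2$ error $o(n^{-1/(d-1)})$ for all costs in a neighbourhood of $f_0$.

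\subsection{Solid and flat cores}

Let $\Sigma$ be definite. If the infimum in \eqref{gamma} is attained at $a$, then \eqref{leg} below and the Lagrange rule show that $\sigma_k$ is proportional to $a_kp_k(a)^2$. This condition cannot always be satisfied. Order the axes so that $a_1\le\dots\le a_d$, and put $b=\omega\prod_{l\ge2}\sqrt{a_l}$. The estimates $\omega\Lambda_a(t)\ge b\sqrt{a_1+t}$ and $\omega\Lambda_a(t)\ge b\sqrt{t(1+t/a_k)}$ for $k\ge2$ give $\sqrt{a_k}\,p_k\le1/b$ for all $k$. Restricting the integral in \eqref{ell} to $t\le a_k$ gives $\sqrt{a_k}\,p_k\ge2^{-2-d/2}/b$ for $k=1,2$.

So the infimum is not attained if the largest eigenvalue of $\Sigma$ exceeds $2^{d+4}$ times the second largest. By \eqref{euler}, minimizing ellipsoids of unit capacity stay bounded, and therefore they flatten. Where one direction dominates the optimal forces, the best ellipsoids thus degenerate to small pieces of hyperplanes, like the interfaces used in milestoning.

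\section{Conclusions}

We have found the best accuracy of the committor discretization for families of smooth control problems in dimension $d\ge3$ whose optimal forces span $\R^d$ at a point of positive cost. To reach an $L^2$ error $\eta$ one needs of the order of $\eta^{-(d-1)}$ cores, however they are chosen, whereas $\eta^{-d/2}$ finite elements suffice. If the value functions also separate points, the constant in the energy error is known and is approached by dilute ellipsoids.

These statements concern fixed temperature and $n\to\infty$. They are consistent with the good results obtained in \cite{BH} from a few cores in a metastable system, and they quantify the cost of improving such a model further. For rank $k<d$ we have not shown that the exponent in Theorem \ref{thm:order} is attained. We have also left aside the planar case, the sampling error, and the question whether the optimal cores satisfy the sign condition under which the discrete equation is a Markov decision problem.

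\appendix

\section{Proof of Theorem \ref{thm:main}: lower bound}\label{app:lower}

We shall apply Theorem \ref{thm:many} in small cubes. This requires a cutoff that preserves constancy on the cores and adds almost no energy. Let $q_0=(-\frac12,\frac12)^d$.

\begin{lemma}\label{lem:cut}
Let $\mathcal J$ be a compact set of injective $m\times d$ matrices and $0<\eta<\frac12$. There is $\theta_1>0$ with the following property. Let $J\in\mathcal J$, $\|\Phi-Jx\|_{C^2(2q_0)}\le\theta_1$ and $Y\in H^1(q_0;\R^m)$ with $\lambda=\int_{q_0}|\nabla(\Phi-Y)|^2\le\theta_1$. Then there is $\tilde Z\in H_0^1(q_0;\R^d)$ such that $x-\tilde Z$ is a function of $Y$ on $(1-\eta)q_0$ and $\int|J\nabla\tilde Z|^2\le(1+\eta)\lambda$.
\end{lemma}

\begin{proof}
Otherwise there are counterexamples $(J_j,\Phi_j,Y_j)$ for $\theta_1=1/j$, with $J_j\to J$. Cutting off $\Phi_j-J_jx$ outside $q_0$, we may assume that it tends to zero in $C^2(\R^d)$. Let $J_j^+$ be the pseudoinverse. For large $j$ the map $J_j^+\Phi_j$ is a diffeomorphism of $\R^d$, and $\pi_j=(J_j^+\Phi_j)^{-1}\circ J_j^+$ satisfies $\pi_j\circ\Phi_j=\mathrm{id}$. Moreover $\nabla\pi_j\to J^+$ and $\nabla^2\pi_j\to0$ uniformly.

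Add a constant to $Y_j$ so that $\Phi_j-Y_j$ has mean zero, and put $X_j=\pi_j(Y_j)$. We have $\lambda_j>0$, since otherwise $\tilde Z=0$ would do. Let $z_j=(x-X_j)/\sqrt{\lambda_j}$. By the chain rule
\[
\nabla(x-X_j)=\nabla\pi_j(Y_j)\nabla(\Phi_j-Y_j)+\big[\nabla\pi_j(\Phi_j)-\nabla\pi_j(Y_j)\big]\nabla\Phi_j .
\]
The Poincar\'e inequality shows that the last term is $o(\sqrt{\lambda_j})$ in $L^2$ and that $z_j$ is bounded in $H^1$. As $JJ^+$ is an orthogonal projection, $\limsup\|J\nabla z_j\|_{L^2}\le1$. Along a subsequence $z_j\to z$ weakly in $H^1$ and strongly in $L^2$, and then also $\limsup\|J\nabla(z_j-z)\|_{L^2}\le1$.

Take $F\in C_c^\infty(\R^d;\R^d)$ and a cutoff $\vartheta\in C_c^\infty(q_0;[0,1])$ equal to $1$ on $(1-\eta)q_0$. Set $\tilde Z_j=\sqrt{\lambda_j}\,\vartheta\,(z_j-F(X_j))$. On the inner cube $x-\tilde Z_j=X_j+\sqrt{\lambda_j}F(X_j)$, which is a function of $Y_j$. Since $F(X_j)\to F$ in $H^1(q_0)$,
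\[
\limsup_j\lambda_j^{-1/2}\|J_j\nabla\tilde Z_j\|_{L^2}\le1+C\|z-F\|_{H^1(q_0)} .
\]
For $F$ close to $z$ this is a contradiction.
\end{proof}

Let $\delta=n^{-1/(d-1)}$. It suffices to consider a sequence of systems of at most $n$ cores along which $(\eps n)^{1/(d-1)}(P,R)$ has a finite limit $(P_*,R_*)$. We claim that
\begin{equation}\label{product}
R_*\,P_*^{(d-2)/d}\ge I^2 .
\end{equation}
The lower bound then follows from Lemma \ref{lem:split} and the weighted arithmetic-geometric mean inequality,
\[
P_*+R_*\ge c_d\,P_*^\beta R_*^{1-\beta}\ge c_d\,I^{d/(d-1)} .
\]

\paragraph{Localization}
Fix $0<\eta<\frac12$ and $b\in C_c^\infty(O;\R^m)$ with
\begin{equation}\label{b}
|b|^2\le\gamma(\Sigma)^{(d-2)/d}\mu^{-2/d}.
\end{equation}
The injective immersion $\phi$ is bi-Lipschitz on a compact neighbourhood $O'\subset O$ of $\supp b$. So is $\phi-Z^\theta$, with uniform constants, for a small fixed $\theta$. We use the scales $t=\delta^{3/4}$ and $\ell=\delta^{2/3}$. By \eqref{trim} we have $\int|\nabla u_0|^2=o(1/\delta)$, and after removal of null sets the trimmed cores
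\[
K_i=C_i\cap\supp b\cap\{u_0<1\}
\]
have diameter at most $Ct$.

Tile $\R^d$ by cubes $q'$ of side $(1-\eta)\ell$ and keep those that meet $\supp b$. Let $q$ be the concentric cube of side $\ell$ and $x_q$ its centre. Let $n_q$ be the number of $K_i$ that meet $q'$, and let $P_q=\eps\int_q|\nabla Z|^2d\mu$. Averaged over all translates of the tiling, $\sum_qP_q$ is at most $(1-\eta)^{-d}P$ and $\sum_qn_q$ is at most $(1+Ct/\ell)^dn$. By H\"older's inequality, for large $n$ some translate satisfies
\begin{equation}\label{holder}
\sum_qn_q^{2/d}P_q^{(d-2)/d}\le(1+C\eta)\,n^{2/d}P^{(d-2)/d}=O(1/\delta).
\end{equation}

\paragraph{Capacity of the cores}
Let $c_q=\capa(q'\cap\bigcup K_i)$, so that $c_q\le C\ell^{d-2}$. Take $\theta_1$ from Lemma \ref{lem:cut} with $\mathcal J=\nabla\phi(O')$, and call $q$ good if $\int_q|\nabla Z|^2\le\theta_1\ell^d$. The other cubes number $O(\delta/\ell^d)$, so their $c_q$ add up to $O(\delta/\ell^2)=o(1/\delta)$.

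In a good cube and for large $n$, Lemma \ref{lem:cut} applies to $\Phi(x)=(\phi(x_q+\ell x)-\phi(x_q))/\ell$, to $Y$ rescaled in the same way, and to $J=\nabla\phi(x_q)$. Note that $J^TJ=\Sigma(x_q)$. A function of $Y$ is constant on every core, so Theorem \ref{thm:many} gives
\[
c_q\le n_q^{2/d}\left(\frac{1+\eta}{\gamma(\Sigma(x_q))}\int_q|\nabla Z|^2\right)^{(d-2)/d}.
\]
With \eqref{b} and \eqref{holder} we obtain $\sum_qc_q=O(1/\delta)$ and
\begin{equation}\label{sumcap}
\eps\sum_q\mu(x_q)|b(x_q)|^2c_q\le(1+C\eta)(\eps n)^{2/d}P^{(d-2)/d}+o(1/\delta).
\end{equation}

\paragraph{The test function}
Let $v_q$ be the minimizer that defines $c_q$, and put $u_q=(v_q-\eta)_+/(1-\eta)$. Then $\int|\nabla u_q|^2\le(1-\eta)^{-2}c_q$. Comparison with the potential of a ball shows that $u_q$ is supported within distance $C_\eta\ell$ of $x_q$. The Sobolev inequality gives $|\{u_q>0\}|\le C_\eta c_q^{d/(d-2)}\le C_\eta\ell^2c_q$.

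Let $u$ be the maximum of $u_0$ and all $u_q$, and let $w=b(1-u)$. Then $w\in H$. Since $|\{u>0\}|=O(\delta+\ell^2/\delta)\to0$, we have $\int g\cdot w\,d\mu\to\int g\cdot b\,d\mu$. Also $|\nabla u|^2\le|\nabla u_0|^2+\sum_q|\nabla u_q|^2$, and the terms of $\cE(w)$ that contain $\nabla b$ are $O(\delta^{-1/2})$. By \eqref{sumcap} and the uniform continuity of $\mu|b|^2$,
\[
\cE(w)\le(1+C\eta)(\eps n)^{2/d}P^{(d-2)/d}+o(1/\delta).
\]
Multiplying by $R=O(\delta)$ and passing to the limit yields
\[
\Big(\int g\cdot b\,d\mu\Big)^2\le(1+C\eta)\,R_*P_*^{(d-2)/d}.
\]
Let $\eta\to0$ and take the supremum over all $b$ satisfying \eqref{b}. This proves \eqref{product}. \hfill$\Box$

\section{Proof of Theorem \ref{thm:main}: upper bound}\label{app:upper}

Again $\delta=n^{-1/(d-1)}$. Fix a cubic grid. On each of its finitely many cubes that meet $\Omega$, choose a number $\rho>0$ and an ellipsoid $E$ centred at the origin. We regard $\rho$ and $E$ as step functions and require $\int_\Omega\rho\,dx<1$. Divide each cube into congruent cubic cells of volume $(1+o(1))/(n\rho)$. In every cell contained in $\Omega$, with centre $x_i$, place the core $C_i=x_i+\delta E$. For large $n$ these are at most $n$ disjoint sets.

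\paragraph{Estimate of $R$}
We use a standard fact about small holes, cf.~\cite{RT}: as $h\to0$, uniformly over all $w\in H^1(q_0)$ that vanish on $hE$,
\[
\int_{q_0}|\nabla w|^2\ge(1-o(1))\,h^{d-2}\capa(E)\int_{q_0}w^2 .
\]
To see this, let $\int w^2=1$ and $\int|\nabla w|^2=O(h^{d-2})$. The mean $\bar w$ satisfies $|\bar w|\to1$. By the Sobolev--Poincar\'e inequality, a subsequence of $1-w(hx)/\bar w$ converges locally weakly to a function in $\dot H^1$ that equals $1$ on $E$. Lower semicontinuity gives the claim.

After rescaling, every $w\in H$ satisfies
\[
\int_{\rm cell}|\nabla w|^2\ge(1-o(1))\,\delta^{-1}\rho\capa(E)\int_{\rm cell}|w|^2
\]
on each cell that contains a core. The rest $\Omega_0$ of $\Omega$ lies within $Cn^{-1/d}$ of $\partial\Omega$. Integration along normal segments gives
\[
\int_{\Omega_0}|w|^2\le C\int_{\Omega\setminus\Omega_0}|w|^2+Cn^{-2/d}\int_\Omega|\nabla w|^2 .
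\]
Thus Lemma \ref{lem:split} applies with $\tau=O(\delta)$. Since $|\Omega_0|\to0$, the Cauchy--Schwarz inequality yields
\[
R\le\delta\int_\Omega\frac{|g|^2}{\eps\rho\capa(E)}\,d\mu+o(\delta).
\]

\paragraph{Choice of $Y$}
For each $E$ choose a compactly supported $z\in H^1(\R^d;\R^d)$ with $z=x$ on $E$ and with $(\int\nabla z_k\cdot\nabla z_l)_{kl}$ within $\eta$ of $Q(E)$. Let $\vartheta\in C_c^\infty(\R^d)$ equal $1$ on $E$. Put $Y=\phi-\sum_iZ_i$, where
\[
Z_i(x)=\delta\,\nabla\phi(x_i)\,z\Big(\frac{x-x_i}\delta\Big)+\vartheta\Big(\frac{x-x_i}\delta\Big)\big[\phi(x)-\phi(x_i)-\nabla\phi(x_i)(x-x_i)\big].
\]
For large $n$ each $Z_i$ is supported in its own cell, and $Y=\phi(x_i)$ on $C_i$. Furthermore $\|\phi-Y\|_\mu^2=O(\delta^3)$ and
\[
\cE(Z_i)\le\eps\mu(x_i)\,\delta^d\big(\tr(\Sigma(x_i)Q(E))+C\eta+o(1)\big).
\]
Sum over $i$, use $n\delta^d=\delta$, and let $\eta\to0$. Lemma \ref{lem:split} gives
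\begin{equation}\label{upper}
\limsup_{n\to\infty}\frac e\delta\le\int_\Omega\Big(\eps\rho\tr(\Sigma Q(E))+\frac{|g|^2}{\eps\rho\capa(E)}\Big)d\mu .
\end{equation}

\paragraph{Optimization}
Increase the right-hand side of \eqref{upper} by replacing $\Sigma$ with $\Sigma+\eta\,\mathrm{Id}$ and $|g|$ with $|g|+\eta$. Make the same replacement in $I$ and in \eqref{rho}, so that $\rho^*$ is continuous and positive on $\bar\Omega$. At a fixed point, the infimum of the integrand over ellipsoids aligned with $\Sigma$ is
\[
\min_{c>0}\Big(\eps\rho\,\gamma(\Sigma)\,c^{d/(d-2)}+\frac{|g|^2}{\eps\rho c}\Big)=c_d\,\gamma(\Sigma)^\beta|g|^{d/(d-1)}(\eps\rho)^{-1/(d-1)} .
\]
For $\rho=\rho^*$ the $\mu$-integral of this expression is $c_d\,\eps^{-1/(d-1)}I^{d/(d-1)}$. An ellipsoid that nearly attains this value at one point does so in a neighbourhood. By compactness of $\bar\Omega$, the integral is therefore approached by step functions on fine grids with $\int\rho<1$. Finally let $\eta\to0$, using dominated convergence, and take a diagonal sequence. \hfill$\Box$

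\section{Proof of Lemma \ref{lem:one}}\label{app:one}

We may assume $\Sigma=\diag(\sigma_k)$. Let $u$ be the potential of $\kappa$, and put $s_0=1/\capa(\kappa)$, $U=s_0u$ and $\nu=-\Delta U$. Then $\nu$ is a smooth probability density with compact support, and $\kappa=\nu/(s_0-U)$. For $s>0$ let $T_s=\{U<s\}$, $w_s=(s-U)_+$ and
\[
Q_k(s)=\min\Big\{\int|\nabla(Y-x_k)|^2+\int_{T_s}\frac{Y^2\nu}{w_s}\ :\ Y\in x_k+\R+\dot H^1,\ Y=0\text{ a.e. outside }T_s\Big\}.
\]
The minimum exists by the direct method, since $\int Y^2\nu$ controls the additive constant. It is positive and nonincreasing in $s$. We have to show that $\sum\sigma_kQ_k(s_0)\ge\gamma(\Sigma)s_0^{-d/(d-2)}$. Write $p_k(s)=1/Q_k(s)$ and $|p|=\sum p_k$.

Let $s$ be a regular value of $U$ at which all $Q_l$ are differentiable. Almost every $s$ has this property. Let $Y_l$ be the minimizers, and define $Z_l\in\dot H^1$ by $\nabla Z_l=\nabla(x_l-Y_l)$. Fix $k$, put $q=-Q_k'(s)$, and let $\nu_s$ be the measure $\nu\mathbf 1_{T_s}dx+|\nabla U|\,dS|_{\{U=s\}}$.

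\paragraph{First variation}
For $\psi\in C_c^\infty$ use $Y_k+(w_{s+h}-w_s)\psi$ as a competitor at level $s+h$. The function $(w_{s+h}-w_s-h)\psi$ is supported outside $T_s$, where $\nabla Z_k$ is constant. So the cross term in the Dirichlet integral is $-2h\int\nabla\psi\cdot\nabla Z_k$. With the coarea formula and $(Y_k+h\psi)^2/(w_s+h)\le Y_k^2/w_s+h\psi^2$ we get
\[
Q_k(s+h)-Q_k(s)\le-2h\int\nabla\psi\cdot\nabla Z_k+h\int\psi^2d\nu_s+o(h).
\]
By scaling and density, every compactly supported $\psi\in H^1$ therefore satisfies
\begin{equation}\label{first}
\Big(\int\nabla\psi\cdot\nabla Z_k\Big)^2\le q\int\psi^2d\nu_s .
\end{equation}

\paragraph{A current that avoids the conductor}
Let $\mathbf e_l$ be the unit vectors, $N_l=p_l/(|p|-p_k)$ and
\[
\mathbf j=\nabla Z_k+\sum_{l\ne k}N_l\,(\partial_kZ_l\,\mathbf e_l-\partial_lZ_l\,\mathbf e_k).
\]
Since $\sum_{l\ne k}N_l=1$, the field $\mathbf j$ vanishes a.e.~outside $T_s$. The sum is divergence free, hence orthogonal to gradients. By Plancherel's theorem its squared $L^2$ norm is at most $\sum_{l\ne k}N_l^2\int|\nabla Z_l|^2$. Consequently
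\begin{equation}\label{current}
\int|\mathbf j|^2+\int_{T_s}\frac{Y_k^2\nu}{w_s}\le B:=\frac1{p_k}+\frac1{|p|-p_k}.
\end{equation}

\paragraph{Second variation}
Let $h>0$ be arbitrary, let $\tilde Y$ be the minimizer for $Q_k(s+h)$, and put $G=\tilde Y-Y_k$. Let $\psi=\vartheta h\tilde Y/(w_s+h)$, where $\vartheta\in C_c^\infty$ equals $1$ near $\supp\nu\cup\{U\ge s\}$. Then $G-\psi$ is an admissible variation at level $s$, and the Euler--Lagrange equation for $Y_k$ gives
\begin{equation}\label{X}
X:=\int\nabla\psi\cdot\nabla Z_k=\int\nabla G\cdot\nabla Z_k-\int_{T_s}\frac{Y_k(G-\psi)\nu}{w_s}
=\int_{T_s}\Big(\nabla G\cdot\mathbf j-\frac{Y_k(G-\psi)\nu}{w_s}\Big).
\end{equation}
On $T_s\cap\supp\nu$ we have $\tilde Y^2/w_{s+h}=(Y_k+G-\psi)^2/w_s+\psi^2/h$. Expanding the squares, we find $Q_k(s+h)-Q_k(s)=-2X+I_1+I_2$, where
\[
I_1=\int_{T_s}\Big(|\nabla G|^2+\frac{(G-\psi)^2\nu}{w_s}\Big),\qquad
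I_2=\frac1h\int_{T_s}\psi^2\nu+\int_{T_{s+h}\setminus T_s}\Big(|\nabla\tilde Y|^2+\frac{\tilde Y^2\nu}{w_{s+h}}\Big).
\]
By \eqref{current} and \eqref{X}, $X^2\le BI_1$. Next consider the field $-\tilde Y^2\nabla U/(w_{s+h}+\eta)$. Its divergence vanishes a.e.~outside $T_{s+h}$ and is at most $|\nabla\tilde Y|^2+\tilde Y^2\nu/w_{s+h}$ inside. Integrating over $\{U>s\}$ and letting $\eta\downarrow0$ shows that $hI_2\ge\int\psi^2d\nu_s$. So $X^2\le hqI_2$ by \eqref{first}. Minimizing over $X$, we arrive at
\begin{equation}\label{key}
Q_k(s+h)-Q_k(s)\ge-\frac{hq}{1+hq/B}\qquad\text{for a.e. $s$ and all $h>0$.}
\end{equation}

This implies that $Q_k$ is convex. Indeed, fix $s'$ and let $M(s)=(Q_k(s)-Q_k(s'))/(s'-s)$ for $s<s'$. By \eqref{key}, $M\le-Q_k'$ a.e., and the singular part of $dQ_k$ is nonpositive. Hence $(s'-s)\,dM=dQ_k+M\,ds\le0$, so $M$ is nonincreasing. Expanding \eqref{key} to second order now gives $Q_k''\ge2q^2/B$ a.e., and by convexity also in the sense of measures. Equivalently,
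\begin{equation}\label{ode}
p_k''\le\frac{2(p_k')^2}{|p|}.
\end{equation}

\paragraph{Comparison with ellipsoids}
Return to the functions \eqref{ell}. The matrix $\mathsf H=-\partial p/\partial a$ has the entries
\[
\mathsf H_{kl}=\frac1{2\omega}\int_0^\infty\frac{(\frac12+\delta_{kl})\,dt}{(a_k+t)(a_l+t)\Lambda_a(t)} .
\]
It is positive definite with positive entries. Direct integration gives $|p(a)|=1/(\omega\Lambda_a(0))$, and differentiation of $p_k$ along $(1,\dots,1)$ gives $\sum_l\mathsf H_{kl}=|p(a)|/(2a_k)$. A symmetric matrix with nonnegative entries is dominated by the diagonal matrix of its row sums. Therefore
\begin{equation}\label{H}
\mathsf H^{-1}\ge\frac2{|p(a)|}\diag(a_k).
\end{equation}

For any $p\in(0,\infty)^d$ the strictly convex function $a\mapsto2d\,r(a)+p\cdot a$ has a minimum in $(0,\infty)^d$. This is because it is coercive at infinity and decreases along $(1,\dots,1)$ wherever $\omega\Lambda_a(0)<1/|p|$. Hence $a\mapsto p(a)$ is a diffeomorphism of $(0,\infty)^d$, with inverse $a(p)$. By \eqref{euler} the minimal value $\Psi(p)$ satisfies
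\begin{equation}\label{leg}
\Psi(p)=d^2\,r(a(p)),\qquad\nabla\Psi(p)=a(p),\qquad\nabla^2\Psi=-\mathsf H^{-1}.
\end{equation}
Along the curve $p(s)$, the inequalities \eqref{ode} and \eqref{H} give
\[
\frac{d^2}{ds^2}\Psi(p(s))=a\cdot p''-p'\cdot\mathsf H^{-1}p'\le0
\]
in the sense of measures. Thus $s\mapsto r(a(p(s)))$ is concave.

As $s\to0$, the set $\{U\ge s\}$ contains $\supp\nu$ and lies between two concentric balls of capacity $(1+o(1))/s$. The numbers $Q_k(s)$ lie between the polarizations of these balls, and $\Psi$ is increasing in each variable. So $r(a(p(s)))/s\to1$, and concavity implies $r(a(p(s)))\le s$ for all $s$. With $a=a(p(s_0))$ we conclude that
\[
\sum_k\sigma_kQ_k(s_0)=\sum_k\frac{\sigma_k}{p_k(a)}\ge\gamma(\Sigma)\,r(a)^{-d/(d-2)}\ge\gamma(\Sigma)\,s_0^{-d/(d-2)} .\tag*{$\Box$}
\]

\begin{thebibliography}{VVCE08}

\bibitem[BH13]{BH} R.~Banisch and C.~Hartmann. Meshless discretization of LQ-type stochastic control problems. arXiv:1309.7497, 2013. See also: A sparse Markov chain approximation of LQ-type stochastic control problems. \emph{Math. Control Relat. Fields} 6:363--389, 2016.

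\bibitem[BL16]{BL} B.~Berndtsson and L.~Lempert. A proof of the Ohsawa--Takegoshi theorem with sharp estimates. \emph{J. Math. Soc. Japan} 68:1461--1472, 2016.

\bibitem[BLS25]{BLS} N.~Blassel, T.~Leli\`evre and G.~Stoltz. Shape optimization of metastable states. arXiv:2507.12575, 2025.

\bibitem[B\l o13]{Bl} Z.~B\l ocki. Suita conjecture and the Ohsawa--Takegoshi extension theorem. \emph{Invent. Math.} 193:149--158, 2013.

\bibitem[BSV06]{BSV} G.~Buttazzo, F.~Santambrogio and N.~Varchon. Asymptotics of an optimal compliance-location problem. \emph{ESAIM Control Optim. Calc. Var.} 12:752--769, 2006.

\bibitem[DSS12]{DSS} N.~Djurdjevac, M.~Sarich and C.~Sch\"utte. Estimating the eigenvalue error of Markov state models. \emph{Multiscale Model. Simul.} 10:61--81, 2012.

\bibitem[EG92]{EG} L.~C.~Evans and R.~F.~Gariepy. \emph{Measure Theory and Fine Properties of Functions}. CRC Press, 1992.

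\bibitem[FL25]{FL} M.~Fornace and M.~Lindsey. An approximation theory for Markov chain compression. arXiv:2506.22918, 2025.

\bibitem[GS53]{GS} P.~R.~Garabedian and M.~Schiffer. Convexity of domain functionals. \emph{J. Analyse Math.} 2:281--368, 1953.

\bibitem[GV16]{GV} E.~Guarnera and E.~Vanden-Eijnden. Optimized Markov state models for metastable systems. \emph{J. Chem. Phys.} 145:024102, 2016.

\bibitem[PS51]{PS} G.~P\'olya and G.~Szeg\H o. \emph{Isoperimetric Inequalities in Mathematical Physics}. Princeton University Press, 1951.

\bibitem[RT75]{RT} J.~Rauch and M.~Taylor. Potential and scattering theory on wildly perturbed domains. \emph{J. Funct. Anal.} 18:27--59, 1975.

\bibitem[SNS10]{SNS} M.~Sarich, F.~No\'e and C.~Sch\"utte. On the approximation quality of Markov state models. \emph{Multiscale Model. Simul.} 8:1154--1177, 2010.

\bibitem[SS49]{SS} M.~Schiffer and G.~Szeg\H o. Virtual mass and polarization. \emph{Trans. Amer. Math. Soc.} 67:130--205, 1949.

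\bibitem[SNL$^+$11]{Sch} C.~Sch\"utte, F.~No\'e, J.~Lu, M.~Sarich and E.~Vanden-Eijnden. Markov state models based on milestoning. \emph{J. Chem. Phys.} 134:204105, 2011.

\bibitem[VVCE08]{VVCE} E.~Vanden-Eijnden, M.~Venturoli, G.~Ciccotti and R.~Elber. On the assumptions underlying milestoning. \emph{J. Chem. Phys.} 129:174102, 2008.

\bibitem[Zad82]{Z} P.~L.~Zador. Asymptotic quantization error of continuous signals and the quantization dimension. \emph{IEEE Trans. Inform. Theory} 28:139--149, 1982.

\end{thebibliography}

\end{document}
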